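# Trading Cycles for Negation in Provenance Circuits on Treelike Instances

Claude

*Autonomous unpublished manuscript*

**Abstract.** Amarilli, Bourhis, Monet, and Senellart represent the provenance of ICG-Datalog programs on treelike instances by cyclic circuits (cycluits). We ask whether acyclic circuits can be almost as small, namely quasi-linear in the instance $I$ and polynomial in the program $P$. The answer depends on whether the circuits may use negation. With negation, every stratified cycluit of size $n$ and treewidth $k$ has an equivalent circuit of size $O(kn\log^3 n)$. For fixed signature, body size, and instance treewidth, this gives provenance circuits of size $\tilde O(|P|^2|I|)$. Without negation, some monotone cycluits of size $n$ and treewidth $O(\log^2 n\log\log n)$ need circuits of size $n^2/\log^{O(1)}n$. We deduce that monotone provenance circuits obey no size bound $O(2^{|P|^{1/2-\varepsilon}}|I|^{2-\varepsilon})$ with $\varepsilon>0$, even for positive monadic programs of constant body size on instances of treewidth 1. The lower bounds are unconditional.

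## 1 Introduction

The *provenance* of a query on a database describes which sets of facts make the query true. It is commonly represented as a Boolean circuit [9], that is, as a sequence of operations whose order does not depend on which facts are present. Recursive queries fit this format poorly, because the order in which a Datalog program derives its facts does depend on the data.

Amarilli, Bourhis, Monet, and Senellart [3] avoid this difficulty by allowing cycles. For a program $P$ of bounded body size in their language ICG-Datalog, and an instance $I$ of bounded treewidth, they represent the provenance by a cyclic circuit, or *cycluit*, of size $O(|P||I|)$. They also describe two ways of returning to ordinary circuits. The first unrolls the fixpoint computation and gives size $O(|P|^2|I|^2)$. The second tabulates the behavior of each part of a tree decomposition and gives size $2^{|P|^{O(1)}}|I|$. One method is thus expensive in the data, and the other in the query.

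This suggests a question that does not seem to have been considered: *Are there acyclic provenance circuits on treelike instances that are both quasi-linear in the data and polynomial in the query?*

Our first contribution is a positive answer. Cycles can be removed from any stratified cycluit of size $n$ and treewidth $k$ at a multiplicative cost of $O(k\log^3 n)$. The exponential dependence on $k$ in [3] thus becomes linear, at the price of logarithmic factors. The proof combines classical tools: we lay the cycluit out on a tape, evaluate it by walking along its wires, and simulate this walk obliviously. The resulting circuit uses negation even when the cycluit does not.

Our second and main contribution is that this use of negation is necessary. We construct monotone cycluits of *polylogarithmic treewidth* for which every equivalent monotone circuit has quadratic size, up to logarithmic factors. They can be realized as the provenance of small monadic Datalog programs on trees. These provenance functions have quasi-linear representations if we allow either cycles or negation, but not if we forbid both.

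The lower bound must hold for all monotone circuits, including those that do not resemble a fixpoint computation. Our third contribution is a way of extracting, from any small monotone circuit for our functions, a *schedule*: a word, no longer than the circuit, that contains as subsequences the routes along which derivations can travel. We then show by a cake-cutting argument that such schedules have quadratic length, although the routes follow a tree and visit each node a bounded number of times.

**Outline.** Section 2 gives definitions and Section 3 reviews earlier work. Section 4 presents the upper bound. Section 5 states the lower bounds and defines the hard cycluits, which are analyzed in Section 6. Complete proofs are in the appendix.

## 2 Preliminaries

We write $[q]=\{1,\ldots,q\}$. Logarithms are in base 2, and $\tilde O$ hides polylogarithmic factors.

**Cycluits.** A *cycluit* is a directed graph of *gates* and *wires* with a distinguished output gate. Each gate is an input gate (with no predecessor), a NOT-gate (with one predecessor), an AND-gate, or an OR-gate. AND- and OR-gates without predecessors are the constants 1 and 0. The *size* of a cycluit is its number of gates and wires. A cycluit is *stratified* if no cycle contains a NOT-gate, *monotone* if it has no NOT-gate, and a *circuit* if it has no cycle.

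Given values for its input gates, we evaluate a stratified cycluit by treating its strongly connected components in topological order and taking the least fixpoint in each. Two cycluits are *equivalent* if they compute the same Boolean function.

**Treewidth.** A *tree decomposition* of a graph is a tree of vertex sets, called *bags*, such that each edge lies in some bag and the bags containing any given vertex form a nonempty subtree. Its *width* is the largest bag size minus one. The *treewidth* is the least width of such a decomposition, and the *pathwidth* is the least width when the tree must be a path. For a cycluit, we use the underlying undirected graph. For a relational instance, we join the elements that occur in a common fact.

**Datalog and provenance.** A stratified Datalog program is in *ICG-Datalog* if any two distinct variables of an intensional literal in a rule body occur together in an extensional atom of that body. This includes all *monadic* programs, whose intensional relations have arity at most one. A program is *positive* if it has no negation. Its *body size* is its arity times the largest number of atoms in a rule body. We write $|P|$ for the number of atoms of a program and $|I|$ for the number of facts of an instance.

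The *provenance* of $P$ on $I$ is the Boolean function, with one input per fact, that accepts the subinstances of $I$ on which $P$ derives $\mathrm{Goal}()$.

**Theorem 1** ([3], Section 7)**.** *Fix a signature and bounds on the body size and instance treewidth. The provenance of an ICG-Datalog program $P$ on an instance $I$ is computed by a stratified cycluit of size $O(|P||I|)$ and treewidth $O(|P|)$.*

## 3 Approaches for Cycle Removal

We first review cycle removal in general, then under treewidth bounds, and last the lower bound methods on which we build.

### 3.1 Arbitrary Cycluits

Unrolling turns a stratified cycluit of size $n$ into a circuit of size $O(n^2)$, which is monotone if the cycluit is [24, 3]. Rivest [25] and Riedel and Bruck [24] showed that cycles can reduce size, by constant factors.

One can try to unroll more economically, by updating the gates in a well-chosen fixed order. Eiter, Hecher, and Kiesel [10] do so for logic programs. The same problem arises for non-adaptive versions of the Bellman–Ford algorithm. There, Eppstein [11] used non-blocking networks to construct sparse graphs that need $\Omega(n^2/\log n)$ updates; see also Hu and Kozma [15], who reason about shortest common supersequences. These lower bounds concern update sequences, and do not by themselves apply to circuits.

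### 3.2 Treelike Cycluits and Instances

Any fixed monadic second-order query has linear-size provenance circuits on treelike instances, with a nonelementary dependence on the query [5]. For stratified cycluits of treewidth $k$, Section 8 of [3] constructs equivalent circuits of size $2^{k^{O(1)}}n$. The journal version [4] extends the query language and keeps cycluits as its representation. Fan, Koutris, and Roy [12] study the depth and size of Datalog provenance circuits over semirings, on general instances.

For plain reachability, the exponential tables of [3] can be replaced by transitive closure matrices on the bags, which give monotone circuits of size $k^{O(1)}n$. Hard examples of small treewidth must therefore go beyond reachability.

### 3.3 Lower Bounds for Monotone Circuits

We use Razborov's approximation method [21, 1] with Rossman's robust sunflowers [26]. Our hard functions are versions of the generation problem studied by Raz and McKenzie [20], and we follow the idea of *lifting*, which relates monotone circuits to narrow resolution proofs [13]. Lifting has been carried out with sunflowers [17, 23] and used to obtain size–depth trade-offs [14, 22].

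Our formulas do have narrow refutations, so a width bound is of no use by itself. We need a form of lifting that keeps the order of the gates, loses nothing in their number, and treats many formulas at once.

## 4 Removing Cycles with Negation

**Theorem 2.** *Every stratified cycluit of size $n\geq2$ and treewidth at most $k$, where $k\geq 1$, has an equivalent circuit of size $O(kn\log^3 n)$.*

Together with Theorem 1, this answers our question when negation is allowed.

**Corollary 3.** *Fix a signature and bounds on the body size and instance treewidth. The provenance of an ICG-Datalog program $P$ on an instance $I$ is computed by a circuit of size $\tilde O(|P|^2|I|)$.*

Unlike the construction of [3], ours gives no bound on the treewidth of the resulting circuit.

To prove Theorem 2, we pass through another measure. If the gates of a cycluit are numbered $1,\ldots,N$, its *length* is $N+\sum|i-j|$, where the sum ranges over the wires $(i,j)$.

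**Lemma 4.** *For $n$ and $k$ as in Theorem 2, the cycluit is equivalent to a stratified cycluit with fan-in and fan-out at most 2 that has a numbering of length $O(kn\log n)$.*

**Lemma 5.** *A numbered stratified cycluit of length $\Lambda\geq2$, with fan-in and fan-out at most 2, has an equivalent circuit of size $O(\Lambda\log^2\Lambda)$.*

*Proof sketch.* Two nested depth-first searches evaluate the cycluit while crossing each wire a bounded number of times. If the gates are stored in order on a tape, this takes $O(\Lambda\log\Lambda)$ steps on a Turing machine. We then apply the simulation of Pippenger and Fischer [18]. ∎

Theorem 2 follows from the two lemmas, as we may assume $k\leq n$.

## 5 Removing Cycles without Negation

The provenance of a positive program is monotone, so one would like to represent it by a monotone circuit. We show that unrolling is then optimal up to logarithmic factors, already at polylogarithmic treewidth.

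**Theorem 6.** *For every $\ell\geq2$, there is a monotone cycluit $C_\ell$ of treewidth $O(\ell^2\log\ell)$, and of size between $2^\ell$ and $O(2^\ell\ell^8)$, such that every equivalent monotone circuit has size at least $4^\ell$.*

If $n$ is the size of $C_\ell$, monotone circuits thus need size $\Omega(n^2/\log^{16}n)$, whereas Theorem 2 gives a circuit with negation of size $O(n\log^6n)$. The same gap occurs for provenance.

**Theorem 7.** *There is a fixed arity-two signature such that, for every $\ell\geq2$, there are a positive monadic Datalog program $P_\ell$ of body size 6 and size $O(\ell^2\log\ell)$, and an instance $I_\ell$ of treewidth 1 and size $2^\ell\ell^{O(1)}$, with the following properties. The provenance of $P_\ell$ on $I_\ell$ has a monotone cycluit of size $O(|P_\ell||I_\ell|)$, but every monotone circuit for it has size at least $4^\ell$.*

For any $\varepsilon>0$ we have $|P_\ell|^{1/2-\varepsilon}=o(\ell)$. Hence, no bound $O(2^{|P|^{1/2-\varepsilon}}|I|^{2-\varepsilon})$ holds for monotone provenance circuits. The rest of this section defines $C_\ell$.

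**Horn clauses.** For a set $\Phi$ of clauses, let $\mathrm{UNSAT}_\Phi$ be the monotone function that has one input per clause and accepts the unsatisfiable subsets of $\Phi$. If the clauses are Horn, forward chaining gives a monotone cycluit $C(\Phi)$ for this function. It has an OR-gate for each variable and an output OR-gate. Each clause has an AND-gate, whose predecessors are the input gate of the clause and the variables of its body. This AND-gate feeds the head of the clause, or the output if the clause has no head.

**Copying variables.** Let $\Phi$ be a set of clauses over variables $V$. We write $\Phi^q$ for the set of all clauses over $V\times[q]$ obtained from a clause of $\Phi$ by replacing each variable $v$ by some copy $(v,i)$. A map $u:V\to[q]$ selects one copy of each variable, and thereby one copy $u(c)\in\Phi^q$ of each clause $c\in\Phi$.

**Definition 8.** Let $w=2\ell$, $b=3w+1$, and $\Delta=6w^2b$. Let $\mathcal T$ be the complete binary tree with $2^\ell$ leaves.

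We define a directed graph $H$. Each node of $\mathcal T$ *owns* 50 fresh directed paths with $\Delta+2$ vertices each, called its *segments*. For each ordered pair $(t,t')$ of adjacent nodes, there is an arc from the last vertex of each segment of $t$ to the first vertex of each segment of $t'$.

Let $V=V(H)\times\mathbb Z_b$. The *column* of a variable $(h,a)$ is $a$, and its *owner* is the node that owns $h$. Let $\Phi$ consist of the unit clauses $v$ and $\neg v$ for all $v\in V$, and of the clauses
$$(h,a)\wedge(h,a+1)\rightarrow(h',a)\qquad\text{for each arc }(h,h')\text{ of }H\text{ and each }a\in\mathbb Z_b .$$
We set $C_\ell=C(\Phi^q)$, where $q=q(w)=O(w\log w)$ is given by Lemma 10 below.

**Proposition 9.** *The cycluit $C_\ell$ satisfies the size and treewidth bounds of Theorem 6.*

## 6 From Monotone Circuits to Schedules

We prove the lower bound in three steps. We approximate the gates of a circuit by decision trees, show that these trees form a schedule, and bound the length of schedules.

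**Approximating gates.** A decision tree $T$ over $V$ computes a function $T:\{0,1\}^V\to\{0,1\}$. We identify each leaf with the partial assignment that leads to it, and write $\mathrm{var}(T)$ for the set of variables queried anywhere in $T$.

**Lemma 10.** *For each $w\geq2$, there is $q=q(w)=O(w\log w)$ with the following property. Let $\Phi$ be any set of clauses over a finite set $V$. Let $D$ be a monotone circuit for $\mathrm{UNSAT}_{\Phi^q}$ with fan-in at most 2 and $S\leq2^w$ gates. Then there are a map $u:V\to[q]$ and, for each gate $g$, a decision tree $T_g$ over $V$ of depth at most $w$, such that:*

1. *if $g$ is the input gate of $u(c)$, then $T_g$ accepts every assignment that satisfies $c$;*
2. *if $g$ is an AND-gate (resp., an OR-gate), then $T_g$ accepts every assignment that is accepted by the trees of all (resp., of some) of its predecessors;*
3. *the tree of the output gate is a single leaf labeled 0;*
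4. *$\sum_g|\mathrm{var}(T_g)|\leq S$.*

*Proof sketch.* We feed $D$ the clauses satisfied by a random assignment, and approximate each gate by a DNF in the bits of that assignment. We close these DNFs under a sunflower rule, so that each short partial assignment has few minimal extensions satisfying the DNF. Choosing $u$ at random then discards almost all of these extensions. ∎

**Extracting a schedule.** We apply Lemma 10 to the clauses of Definition 8. Go through the gates $g$ in a topological order and, for each, write down the owner of every variable of $\mathrm{var}(T_g)$. This gives a word of length at most $S$ over the nodes of $\mathcal T$, which we call the *schedule*.

A *walk* is a nonempty sequence of nodes of $\mathcal T$ in which consecutive nodes are adjacent. It is *light* if no node occurs more than 50 times.

**Lemma 11.** *Every light walk is a subsequence of the schedule.*

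*Proof sketch.* A light walk gives a simple path in $H$, and the clauses along this path form an unsatisfiable formula. Since there are more than $3w$ columns, three decision trees of depth $w$ cannot inspect them all. We deduce that one gate can advance a refutation by at most $\Delta$ vertices along the path. The circuit must therefore mention each segment in turn. ∎

**Schedules are long.** Light walks have length $O(2^\ell)$, so listing all nodes $O(2^\ell)$ times gives a word that contains them all. This is optimal up to a constant factor.

**Lemma 12.** *A word that contains every light walk as a subsequence has length at least $4^\ell$.*

*Proof sketch.* We view a shorter word as a time interval, and divide it recursively between sibling subtrees. A theorem of Stromquist and Woodall lets us do so in such a way that each subtree receives a bounded number of intervals, and no leaf receives a whole occurrence of its own letter. Visiting the leaves in the order of their intervals gives a light walk that the word misses. ∎

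*Proof of Theorem 6.* By Proposition 9, only the lower bound remains. A monotone circuit of size less than $4^\ell$ can be rewritten with fan-in at most 2 and $S<4^\ell=2^w$ gates. If it is equivalent to $C_\ell$, Lemmas 10 and 11 give a word of length at most $S$ that contains every light walk. This contradicts Lemma 12. ∎

## 7 Conclusion

For ICG-Datalog of bounded body size on treelike instances, acyclic provenance circuits can be quasi-linear in the data and quadratic in the program. This requires negation, even for positive monadic programs on trees: monotone circuits must sometimes be nearly quadratic in the data although the program has only polylogarithmic size.

Several gaps remain. With negation, we do not know whether size $k^{O(1)}n$ is achievable, with no logarithmic factors. Replacing $k$ by $k^{1-\varepsilon}$ in Theorem 2 would give subquadratic cycle removal for all stratified cycluits. Without negation, we do not know whether Theorem 6 holds at treewidth $O(\ell)$.

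## A Proofs for Section 4

### A.1 Proof of Lemma 4

A graph with at most $n$ vertices and treewidth at most $k$ has pathwidth $O(k\log n)$ [16]. Take a path decomposition of the cycluit whose bags have size at most $p=O(k\log n)$. Assign each wire to a bag that contains both of its ends, and list the wires as $e_1,\ldots,e_s$ in the order of their bags.

Let $g$ be a gate whose incident wires are $e_{i_1},\ldots,e_{i_d}$, with $i_1<\cdots<i_d$ and $d\geq1$. We replace $g$ by the chain
$$g^{\mathrm{in}}_1\to\cdots\to g^{\mathrm{in}}_d\to g\to g^{\mathrm{out}}_d\to\cdots\to g^{\mathrm{out}}_1 .$$
The in-gates are omitted if $g$ is an input gate. They are AND-gates if $g$ is an AND-gate, and OR-gates otherwise. The out-gates are OR-gates. We place $g_j^{\mathrm{in}}$ and $g_j^{\mathrm{out}}$ at *position* $i_j$, and $g$ at position $i_d$. Each original wire $e_i=(g,h)$ is replaced by a wire from the out-gate of $g$ at position $i$ to the in-gate of $h$ at position $i$.

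The in-gates accumulate the conjunction or disjunction of the former predecessors of $g$, and the out-gates copy $g$. Substituting their definitions gives back the original equations, so the least fixpoints are unchanged. A cycle through a NOT-gate would give one in the original cycluit. The new cycluit is therefore stratified and equivalent to the original one, and its fan-in and fan-out are at most 2.

Number the gates by increasing position, with isolated gates last. Each position holds at most six gates. A wire that crosses the gap between positions $i$ and $i+1$ belongs to the chain of a gate $g$ with incident wires on both sides of the gap. Such a gate lies in the bag of $e_i$, and its chain crosses the gap at most twice. Each gap is thus crossed by at most $2p$ wires. A wire crossing $d$ gaps contributes at most $6(d+1)$ to the length, and there are $O(n)$ gates and wires, so the length is $O(pn)$. ∎

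### A.2 Proof of Lemma 5

**Theorem 13** ([18])**.** *For a fixed deterministic multitape Turing machine, the first $t\geq 2$ steps on inputs of a given length at most $t$ can be simulated by a circuit of size $O(t\log t)$.*

**The algorithm.** Each gate has two flags, *seen* and *marked*, which are initially unset. We use two procedures.

- $\mathrm{Mark}(g)$ marks $g$ and considers each successor $h$ in turn. It calls $\mathrm{Mark}(h)$ if $h$ is unmarked and is either an OR-gate, or an AND-gate whose predecessors are all marked.
- $\mathrm{Visit}(g)$ flags $g$ as seen and considers each predecessor $h$ in turn, calling $\mathrm{Visit}(h)$ if $h$ is not yet seen. As its last step, it calls $\mathrm{Mark}(g)$ if $g$ is a true input gate, a constant 1, or a NOT-gate whose predecessor is unmarked.

We call $\mathrm{Visit}$ on the output gate, and accept if that gate ends up marked.

**Correctness.** Call the input gates, constants, and NOT-gates *seeds*. The true gates are exactly those generated from the true seeds by the AND and OR rules. Whenever no call to $\mathrm{Mark}$ is active, the marked gates are exactly those generated from the marked seeds. At such times, the mark of a gate $h$ is therefore correct provided that the marks of all seeds with a path to $h$, possibly empty, are correct.

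We show that each seed is marked correctly when its visit ends, by induction on the order in which visits end. Its mark never changes afterwards. The only nontrivial case is a NOT-gate $g$. Consider the last step of $\mathrm{Visit}(g)$. At this time, the predecessors of $g$ and of all gates whose visit has ended are seen. A seen gate whose visit has not ended is on the recursion stack, so it is reachable from $g$. As $g$ lies on no cycle, such a gate has no nonempty path to $g$. By induction on path length, the visits of all gates with a nonempty path to $g$ have ended. The predecessor of $g$ thus has the correct mark, and so does $g$.

When the algorithm stops, all gates with a path to the output have been visited, so the answer is correct.

**Cost.** Each procedure is called at most once per gate, and each call inspects only gates at distance at most two. As degrees are bounded, the algorithm can be run by a pointer that moves along wires and crosses each wire $O(1)$ times.

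Store the gates in order on a tape, using one record of $O(\log\Lambda)$ bits per gate. A record holds the number and type of the gate, its neighbors, its input value if any, its flags, and the caller and local state for each procedure. No separate stack is then needed. To move from gate $i$ to gate $j$, the machine copies $j$ to a second tape and compares it with the records that it passes. This takes $O((|i-j|+1)\log\Lambda)$ steps.

The total time is $O(\Lambda\log\Lambda)$ for every valuation. We apply Theorem 13 and fix the bits that describe the cycluit, obtaining a circuit of size $O(\Lambda\log^2\Lambda)$. ∎

## B Proofs for Section 5

### B.1 Proof of Proposition 9

The graph $H$ has $\Theta(2^\ell\Delta)$ vertices and arcs. Clauses have at most three variables, so $C_\ell$ has size $\Theta(2^\ell\Delta bq^3)$. This is at least $2^\ell$ and at most $O(2^\ell\ell^7\log^3\ell)$.

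To decompose $H$, give each node $t$ of $\mathcal T$ a bag containing the first and last vertices of the segments of $t$ and of its parent. Each segment is a path whose ends lie in one bag, so it can be covered by attaching a chain of bags of size three. This decomposition has constant width.

Now replace each vertex of $H$ by its $bq$ variables in $V\times[q]$. We obtain a tree $\mathcal D$ of $O(2^\ell\Delta)$ bags of size $O(bq)=O(\ell^2\log\ell)$. The bags containing any variable form a subtree, and the variables of each clause of $\Phi^q$ lie in a common bag.

To decompose $C_\ell$, attach to such a bag, for each clause, a new bag containing the variables, input gate, and AND-gate of the clause. Then add the output gate to all bags. ∎

### B.2 Proof of Theorem 7

Let $k=O(\ell^2\log\ell)$ be the largest bag size in the tree $\mathcal D$ of Appendix B.1.

**The program.** The signature has unary relations $\mathrm{Pos},\mathrm{Imp},\mathrm{Neg}$ and binary relations $R_1,R_2,R_3$. Let $\pi_1$ be the transposition $(1\;2)$ on $[k]$, let $\pi_2$ be the cyclic shift on $[k]$, and let $\pi_3$ be the identity restricted to $\{2,\ldots,k\}$. The program $P_\ell$ has unary intensional relations $X_1,\ldots,X_k$. For each $j\in[3]$ and each $i$ in the domain of $\pi_j$, it has the rules
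$$X_{\pi_j(i)}(y)\leftarrow R_j(x,y)\wedge X_i(x),\qquad X_i(x)\leftarrow R_j(x,y)\wedge X_{\pi_j(i)}(y).$$
It also has the rules
$$X_1(x)\leftarrow\mathrm{Pos}(x),\qquad X_1(x)\leftarrow\mathrm{Imp}(x)\wedge X_2(x)\wedge X_3(x),\qquad \mathrm{Goal}()\leftarrow\mathrm{Neg}(x)\wedge X_1(x).$$
The program has size $O(k)$ and body size 6. Each rule has an extensional atom containing all its variables, so grounding the program on an instance $I$ gives a monotone provenance cycluit of size $O(|P_\ell||I|)$.

**The instance.** Every partial injection on $[k]$ is a nonempty composition of $k^{O(1)}$ maps among $\pi_1,\pi_2,\pi_3$. Indeed, conjugating by powers of $\pi_2$ gives all adjacent transpositions and all deletions of one element.

For each clause of $\Phi^q$, attach to $\mathcal D$ a leaf bag containing just the variables of the clause. In every bag, place the variables in distinct *slots* numbered in $[k]$. In the bag of a unit clause, use slot 1. In the bag of an implication, use slot 1 for the head and slots 2 and 3 for the body.

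The instance $I_\ell$ has one element for each bag. The element of a clause carries one fact $\mathrm{Pos}$, $\mathrm{Imp}$, or $\mathrm{Neg}$, according to whether the clause is a positive unit clause, an implication, or a negative unit clause. For each edge of the tree of bags, consider the partial injection that matches slots holding the same variable. Write it as a composition of the $\pi_j$, and join the two elements by the corresponding path of $R_j$-facts through fresh elements. The instance has treewidth 1 and size $2^\ell\ell^{O(1)}$.

**Correctness.** Suppose that all binary facts are present. The first group of rules then makes certain atoms $X_i(e)$ derivable from one another. Along each path, it links a slot at one end to its image under the partial injection, and creates no other link between slots of bags. As the occurrences of each variable are connected, two occupied slots are linked exactly when they hold the same variable.

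The remaining rules thus perform forward chaining with the clauses whose unary facts are present. Hence, setting the binary facts to 1 in a monotone provenance circuit gives a monotone circuit of the same size for $\mathrm{UNSAT}_{\Phi^q}$. We conclude by Theorem 6. ∎

## C Proofs for Section 6

### C.1 Proof of Lemma 10

We use the robust sunflower theorem of Alweiss, Lovett, Wu, and Zhang, as improved by Rao; see [8] for this formulation.

**Theorem 14** ([2, 19])**.** *There is a constant $B\geq1$ with the following property. Let $j\geq1$ and $0<\delta\leq1/2$, and let $\mathcal G$ be a family of at least $(B\log(j/\delta))^j$ subsets of size $j$ of a finite set $U$. Then there is a set $Z$ with $|Z|<j$ such that, for a uniformly random $R\subseteq U$, with probability at least $1-\delta$ some $A\in\mathcal G$ satisfies $Z\subseteq A\subseteq Z\cup R$.*

Let $\kappa\geq4$ be the least integer such that $\kappa\geq2B\log(6w\kappa^{6w})$. Then $\kappa=O(w\log w)$. We set
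$$\eta=\kappa^{-6w},\qquad q=16\kappa .$$

A *term* is a partial assignment of $V\times[q]$, and its *size* is the number of variables that it assigns. Let $y$ be a uniformly random total assignment of $V\times[q]$. For a set $F$ of terms, let $\langle F\rangle$ be the set of total assignments that extend some term of $F$. Given a term $\rho$, we say that:

- $F$ *covers* $\rho$ if $\rho$ extends some term of $F$;
- $F$ *forces* $\rho$ if $\Pr[y\notin\langle F\rangle\mid y\supseteq\rho]\leq\eta$.

**Claim 15.** *Let $1\leq j\leq3w$. In any sequence of at least $\kappa^j$ distinct terms of size $j$, some term has a proper subterm that is forced by the set of earlier terms.*

*Proof.* By averaging, some total assignment $y_0$ extends at least $(\kappa/2)^j$ of the terms. These terms have distinct domains. Since $\kappa/2\geq B\log(2j/\eta)$, Theorem 14 applies to these domains with $\delta=\eta/2$, and gives a set $Z$. Let $G$ be the nonempty set of terms in the sequence that are extended by $y_0$ and whose domain contains $Z$. Let $\tau$ be the last of them, and let $\rho$ be the restriction of $y_0$ to $Z$. Then $\rho$ is a proper subterm of $\tau$.

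Condition on $y\supseteq\rho$. The set $R$ of variables outside $Z$ on which $y$ agrees with $y_0$ is uniformly random. The events $y\not\supseteq\tau$ and $y\notin\langle G\setminus\{\tau\}\rangle$ are both decreasing in $R$, so they are positively correlated by Harris's inequality. The first has probability at least $1/2$, and their intersection has probability at most $\eta/2$. The second therefore has probability at most $\eta$. ∎

**Closure.** To *close* a set of terms, we repeatedly add a term of minimum size among those that are forced but not covered, as long as there is one of size at most $3w$. Choosing minimal terms to bound the number of steps is an idea from [1].

When a term is added, none of its proper subterms is forced, since they are smaller and also uncovered. By Claim 15, fewer than $\kappa^j$ terms of each size $j\geq1$ are added. There are thus at most $2\kappa^{3w}$ steps, and each increases $\Pr[y\in\langle F\rangle]$ by at most $\eta$. The final set covers every term of size at most $3w$ that it forces.

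**Approximators.** We define three sets of terms $F_g^0$, $F_g^*$, $F_g$ for each gate $g$, in topological order. The set $F_g^*$ is obtained by closing $F_g^0$, and $F_g$ consists of the terms of $F_g^*$ of size at most $w$. The set $F_g^0$ is defined as follows.

- For the input gate of a clause, it consists of the terms of size one that satisfy the clause.
- For an OR-gate, it is the union of the sets $F_h$ over the predecessors $h$.
- For an AND-gate, it consists of all consistent unions of one term from $F_h$ for each predecessor $h$. For the constant 1, this is just the empty term.

All terms of $F_g^0$ have size at most $2w$. Let $E=\bigcup_g(\langle F_g^*\rangle\setminus\langle F_g^0\rangle)$. Then
$$\Pr[y\in E]\leq 2^w\cdot2\kappa^{3w}\cdot\kappa^{-6w}<2^{-w}.$$

Evaluate $D$ on the set of clauses of $\Phi^q$ that $y$ satisfies. By induction on the gates, if $y\notin E$ and $y\in\langle F_g\rangle$, then $g$ is true. The output gate $o$ is false, because this set of clauses is satisfiable. Hence $\langle F_o\rangle\subseteq E$. A term of size at most $w$ is extended by $y$ with probability at least $2^{-w}$, so
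$$F_o=\emptyset. \tag{1}$$

**Minimal extensions.** Fix a gate $g$. In what follows, "covered" means covered by $F_g^*$. Let $\rho$ be an uncovered term of size at most $w$. An *extension* of $\rho$ is a term $\tau$ of size at most $2w$, with domain disjoint from that of $\rho$, such that $\rho\cup\tau$ is covered. It is *minimal* if no proper subterm is an extension.

For each $j\geq1$, the term $\rho$ has fewer than $\kappa^j$ minimal extensions of size $j$. Otherwise, by Claim 15, these extensions would force a proper subterm $\tau'$ of one of them. They do not involve the variables of $\rho$, so $F_g^*$ would force $\rho\cup\tau'$. This term has size at most $3w$, so it would be covered, contradicting minimality.

A *trace* of $g$ is a sequence of terms $\emptyset=\rho_0\subsetneq\cdots\subsetneq\rho_p$, with $p\geq1$, such that for each $i<p$:

- $\rho_i$ is uncovered and has size at most $w$;
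- $\rho_{i+1}\setminus\rho_i$ has the same domain as some minimal extension of $\rho_i$.

The *size* of the trace is that of $\rho_p$. For a trace of size $s$, there are at most $2^s$ choices for the sequence of step sizes, and at most $(2\kappa)^j$ choices for a step of size $j$. Hence $g$ has at most $(4\kappa)^s$ traces of size $s$.

**Choosing the copies.** Choose $u:V\to[q]$ uniformly at random. A term is *selected* if all its variables have the form $(v,u(v))$, and a trace is selected if its last term is. A trace of size $s$ is selected with probability at most $q^{-s}$. Let $X_g$ be the sum of $2^s$ over the selected traces of $g$, where $s$ denotes the size of the trace. Then
$$\mathbb E[X_g]\leq\sum_{s\geq1}(8\kappa/q)^s=1 .$$
We fix $u$ such that
$$\sum_gX_g\leq S\leq2^w. \tag{2}$$
In particular, every selected trace has size at most $w$.

**The decision trees.** We now identify each $v\in V$ with $(v,u(v))$. We build $T_g$ like the canonical decision tree in proofs of the switching lemma. Start with $\rho=\emptyset$, and proceed as follows at each current term $\rho$.

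- If $\rho$ is covered, create a leaf labeled 1.
- Otherwise, if $\rho$ has no selected extension, create a leaf labeled 0.
- Otherwise, $\rho$ has a selected minimal extension. Query all its variables, and continue from each possible outcome.

By induction, every nonempty current term is the last term of a selected trace. Hence $T_g$ has depth at most $w$, and $|\mathrm{var}(T_g)|\leq X_g$. With (2), this proves property 4.

For every assignment $\alpha$ of $V$, the following hold.

(a) *If $T_g(\alpha)=1$, then $\alpha$ extends a term of $F_g$.* Indeed, the leaf reached by $\alpha$ is covered and has size at most $w$.

(b) *If $\alpha$ extends a term $\sigma\in F_g^0$, then $T_g(\alpha)=1$.* Indeed, if $\alpha$ reached a 0-leaf $\rho$, then $\sigma\setminus\rho$ would be a selected extension of $\rho$.

Property 1 follows from (b). Property 2 follows by applying (a) to the predecessors of $g$ and (b) to $g$. By (a) and (1), the tree $T_o$ rejects every assignment, so we can replace it by a single 0-leaf. This gives property 3. ∎

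### C.2 Proof of Lemma 11

The formulas below are pebbling contradictions [7], and we analyze them with an adversary in the style of the resolution width game [6].

Let $t_0,\ldots,t_{p-1}$ be a light walk. Using a fresh segment for each occurrence of a node, we obtain a simple path $h_0,\ldots,h_r$ in $H$, where $r=p(\Delta+2)-1$. Let $\varphi\subseteq\Phi$ consist of:

- the unit clauses $(h_0,a)$ for all $a\in\mathbb Z_b$;
- all implications for the arcs $(h_{i-1},h_i)$;
- the unit clause $\neg(h_r,0)$.

This formula is unsatisfiable, so $D$ accepts $u(\varphi)$. We call a gate *true* if it is true on this input.

**Live assignments.** A *thread* is a sequence of columns $a_0,\ldots,a_r$ with $a_r=0$ and $a_{i-1}\in\{a_i,a_i+1\}$ for all $i\geq1$. It defines the assignment that sets the variables $(h_i,a_i)$ to 0 and all other variables of $V$ to 1. This assignment satisfies every clause of $\varphi$ except the unit clause $(h_0,a_0)$.

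A partial assignment is *live* if it extends to the assignment of some thread. Its *level* is the least $i$ such that it sets some $(h_i,a)$ to 0, or $r$ if there is no such $i$.

**Claim 16.** *Let $\rho$ be live, of size less than $3w$ and of level $\lambda$, and let $v$ be an unassigned variable. Then $v$ can be assigned so that the result is live and has level at least $\lambda-3wb$.*

*Proof.* Take a thread consistent with $\rho$. Unless $v=(h_i,a)$ with $i<\lambda-3wb$, we can assign $v$ according to this thread.

In the remaining case, at least $3wb$ indices lie strictly between $i$ and $\lambda$. As $\rho$ has size less than $3w$, these include a block of $b$ consecutive indices $i'$ for which $\rho$ assigns no variable of $h_{i'}$. As $b>3w$, some column $a^*$ contains neither $v$ nor any variable assigned by $\rho$.

Keep the thread unchanged at the indices above the block. Going down through the block, move to column $a^*$, which takes at most $b-1$ steps, and then stay in that column. All variables that $\rho$ sets to 0 are above the block, so they are still on the thread. The new thread avoids $v$ and all variables that $\rho$ sets to 1. We can therefore set $v$ to 1, which leaves the level unchanged. ∎

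**Levels of gates.** The *level* of a gate $g$ is the largest level of a live 0-leaf of $T_g$, or 0 if there is no such leaf. The output gate is true, and has level $r$ by property 3.

We show that *a true gate $g$ of level $\lambda\geq1$ has a true predecessor of level at least $\lambda-\Delta$.* Let $\rho$ be a live 0-leaf of $T_g$ of level $\lambda$.

Suppose first that $g$ is an input gate. It is then the gate of $u(c)$ for some $c\in\varphi$. By property 1, every assignment extending $\rho$ falsifies $c$, so $\rho$ itself sets all literals of $c$ to false. As $\rho$ is live, $c$ is a unit clause $(h_0,a)$. Then $\rho$ has level 0, a contradiction.

Hence $g$ is an AND- or OR-gate. Starting from $\rho$, run the decision trees of its predecessors, and answer new queries by Claim 16. This is possible because $\rho$ has size at most $w$ and there are at most $2w$ queries. We obtain a live $\rho'\supseteq\rho$ that determines a leaf of each of these trees and has level at least $\lambda-2w\cdot3wb=\lambda-\Delta$.

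We now apply property 2 to any total assignment extending $\rho'$. If $g$ is an AND-gate, one of these leaves is labeled 0, and all predecessors are true. If $g$ is an OR-gate, all these leaves are labeled 0, and some predecessor is true. In both cases, a true predecessor has a 0-leaf contained in $\rho'$. This leaf is live and its level is at least that of $\rho'$, as required.

**Finding the walk.** For $0\leq j<p$, let $\lambda_j=j(\Delta+2)+1$. Let $g_j$ be the first true gate of level at least $\lambda_j$, in the order used to define the schedule. It exists because the output has level $r$. Its true predecessors have level less than $\lambda_j$, so the level of $g_j$ lies in $[\lambda_j,\lambda_j+\Delta-1]$.

This interval excludes $r$, and consists of indices of the segment chosen for $t_j$. Hence $T_{g_j}$ queries a variable owned by $t_j$. The intervals are disjoint and increasing, so the gates $g_0,\ldots,g_{p-1}$ are distinct and occur in this order. The walk is therefore a subsequence of the schedule. ∎

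### C.3 Proof of Lemma 12

We apply the following theorem recursively, as Segal-Halevi [27] does to divide a cake with unequal entitlements. We use an additional measure to keep the number of pieces bounded at every node.

**Theorem 17** ([28])**.** *Given $d\geq2$ nonatomic probability measures on a circle and $\theta\in[0,1]$, some union of at most $d-1$ arcs has measure $\theta$ for each of them.*

Let $W$ be a word of length $L<4^\ell$. We construct a light walk that is not a subsequence of $W$, and we may assume $L\geq1$. Identify position $i$ of $W$ with the interval $[i-1,i)$. All intervals below are half-open in this way. For a node $t$ of $\mathcal T$, let $\mu_t$ be the Lebesgue measure restricted to the positions whose letter is a leaf of the subtree rooted at $t$.

**Dividing the word.** We define sets $J_t\subseteq[0,L)$ from the root down. The root receives $[0,L)$, and the sets of two siblings partition that of their parent. We maintain the following invariant, where leaves have height 0:
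$$J_t\text{ has at most 16 maximal intervals, and }\mu_t(J_t)<4^{\mathrm{height}(t)}.$$
The invariant holds at the root. Let $t$ have children $t'$ and $t''$, and put
$$c=4^{\mathrm{height}(t)-1},\qquad x'=\mu_{t'}(J_t),\qquad x''=\mu_{t''}(J_t).$$
Then $x'+x''<4c$. If $x'<c$, give all of $J_t$ to $t'$ and the empty set to $t''$. Otherwise, if $x''<c$, do the opposite.

In the remaining case, $\theta=x''/(x'+x'')$ lies between $1/4$ and $3/4$. Let $\nu$ be the measure that spreads mass 1 uniformly over each maximal interval of $J_t$. Close $[0,L)$ into a circle, and apply Theorem 17 to the normalizations of $\nu$ and of the restrictions of $\mu_{t'}$ and $\mu_{t''}$ to $J_t$. We obtain a union $A$ of at most two arcs. Set $J_{t'}=J_t\cap A$ and $J_{t''}=J_t\setminus A$. Then
$$\mu_{t'}(J_{t'})=\mu_{t''}(J_{t''})=\frac{x'x''}{x'+x''}\leq\frac{x'+x''}{4}<c .$$

Each child receives $\nu$-mass at most $\frac34\cdot16=12$, so it receives at most 12 entire maximal intervals of $J_t$. Each of its other maximal intervals has an end among the at most four endpoints of the arcs, and two of its maximal intervals cannot share an end. It thus has at most 16 maximal intervals, and the invariant is preserved.

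**The walk.** The maximal intervals of the sets $J_t$, over all leaves $t$, partition $[0,L)$. List them as $[z_{j-1},z_j)$ for $1\leq j\leq p$, with $z_0=0$ and $z_p=L$, and let $t_j$ be the leaf that receives the $j$-th interval. Form a walk by joining each $t_j$ to $t_{j+1}$ along the path between them in $\mathcal T$.

The walk enters a node $t$ from its parent only at the left end of a maximal interval of $J_t$. It enters $t$ from a child $t'$ only at the right end of a maximal interval of $J_{t'}$. Each node thus occurs at most $3\cdot16+1\leq50$ times, so the walk is light.

Suppose that $t_1,\ldots,t_p$ occur in $W$ at positions $i_1<\cdots<i_p$, and put $i_0=0=z_0$. Assume inductively that $i_{j-1}\geq z_{j-1}$. The interval $[i_j-1,i_j)$ then starts at or after $z_{j-1}$. It has $\mu_{t_j}$-measure 1, whereas $\mu_{t_j}(J_{t_j})<1$, so it is not contained in $[z_{j-1},z_j)$. Hence $i_j>z_j$. For $j=p$, this gives $i_p>L$, a contradiction. The walk is therefore not a subsequence of $W$. ∎
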